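# The Complexity of Recognizing Principal Unimodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A square integral matrix is principally unimodular if each of its principal minors is 0 or ±1. Cunningham and Geelen showed that these are exactly the matrices whose linear complementarity problems have only integral basic solutions for all integral data. We prove that recognizing them is co-NP-complete, even among (0,±1)-matrices that differ from a totally unimodular matrix in one entry. Deciding whether a (0,1)-matrix has a principally unimodular signing is both NP-hard and co-NP-hard. These results concern general matrices, and do not settle the symmetric or skew-symmetric case. We also show that each of the two corresponding problems for total unimodularity reduces to one explicit system of linear equations over GF(2), of polynomial size, and so belongs to NC².

## Introduction

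Let $M$ be an integral $V$ by $V$ matrix. For $X\subseteq V$ we write $M[X]$ for the principal submatrix indexed by $X$. The matrix $M$ is *principally unimodular (PU)* if $\det M[X]\in\{0,\pm1\}$ for all $X$. The notion is due to Bouchet [1]. It includes total unimodularity, since $A$ is totally unimodular exactly when $\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}$ is PU.

Cunningham and Geelen [7] proved that $M$ is PU if and only if, for every integral $q$, every basic solution of
$$w=Mz+q,\qquad w^Tz=0,\qquad w,z\ge0$$
is integral. They then asked how much of the theory of totally unimodular matrices carries over, particularly to symmetric and skew-symmetric PU-matrices. Three results are at issue. Seymour's decomposition theorem [18] leads to a polynomial-time recognition algorithm. Tutte's excluded minor theorem [20] describes the supports of totally unimodular matrices. Camion's theorem [3] says that the support essentially determines the signs, which are then easy to find.

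There are positive results when the support is symmetric. Geelen [9] extended the theorems of Tutte and Camion to symmetric matrices. Bouchet, Cunningham and Geelen [2] extended Camion's theorem to 3-connected skew-symmetric matrices. Chandrasekaran, Kabadi and Sridhar [5] gave a polynomial-time test for the matrices of convex quadratic programs. Our main theorem determines the complexity of recognizing the whole class.

**Theorem 1** *It is co-NP-complete to decide whether an integral matrix is PU. This holds even for (0,±1)-matrices obtained from a totally unimodular matrix by changing one specified entry from 0 to 1.*

A *signing* of a (0,1)-matrix is obtained by replacing some of its ones by $-1$. We call a (0,1)-matrix *signable* if it has a PU signing.

**Theorem 2** *Deciding whether a square (0,1)-matrix is signable is both NP-hard and co-NP-hard. Unless P = NP, no polynomial-time algorithm finds a PU signing of every signable matrix.*

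A decomposition like Seymour's would certify that a matrix is PU. A list of obstructions like Tutte's would certify that a matrix is not signable. Theorems 1 and 2 immediately give the following.

**Corollary 3** *Unless NP = co-NP, none of the properties "PU", "signable" and "not signable" has certificates that can be checked in polynomial time.* □

For total unimodularity, we show that both problems are questions of linear algebra. Let $A=(a_{ij})$ be an $X$ by $Y$ (0,±1)-matrix, where $X$ and $Y$ are disjoint and $Y$ is ordered. Take variables $u_i$ $(i\in X)$ and $v_j$ $(j\in Y)$ over GF(2), and define
$$q_i=u_i\sum_{j\in Y}a_{ij}v_j\quad(i\in X),\qquad q_j=v_j\sum_{i\in X}a_{ij}u_i\quad(j\in Y),$$
$$c_A=\sum_{i\in X}u_i\Big(\sum_{j<k}a_{ij}a_{ik}v_jv_k+\sum_{j:\,a_{ij}=-1}v_j\Big).$$

**Theorem 4** *For an $X$ by $Y$ (0,±1)-matrix $A$, the following are equivalent:*

*(a) $A$ is totally unimodular.*

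*(b) There are polynomials $g_e$ $(e\in X\cup Y)$ of degree at most 8 such that, as functions on $\mathrm{GF}(2)^{X\cup Y}$,*
$$c_A=\sum_{e\in X\cup Y}q_eg_e.\tag{1}$$

Let $n=|X|+|Y|$. Comparing coefficients of multilinear monomials turns (1) into $O(n^{10})$ linear equations in the $O(n^9)$ coefficients of the $g_e$. These equations can be written down in logarithmic space. The signs of $A$ enter only through the coefficients of the monomials $u_iv_j$ in $c_A$, so they too can be treated as unknowns. Since matrix rank can be computed in NC² (Mulmuley [14]), we obtain the following.

**Corollary 5** *Deciding whether a matrix is totally unimodular, and deciding whether a (0,1)-matrix has a totally unimodular signing, are both in deterministic NC².* □

We know of no earlier NC algorithm for either problem. The test computes no decomposition, although its proof of correctness uses Seymour's theorem. The closest precedents are the descriptions by linear equations over GF(2) of circle graphs (Naji [15]) and of graphic matroids (Geelen and Gerards [10]).

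Half of Theorem 4 follows from another result of Camion. A matrix is *Eulerian* if all of its row and column sums are even. Camion [4] proved that a (0,±1)-matrix is totally unimodular if and only if the sum of the entries of each square Eulerian submatrix is divisible by 4. The word "square" may be omitted, as one sees by adding zero rows or columns.

**Proposition 6** *A (0,±1)-matrix $A$ is totally unimodular if and only if $c_A$ vanishes at every point of $\mathrm{GF}(2)^{X\cup Y}$ at which all the $q_e$ vanish. In particular, (b) implies (a) in Theorem 4.*

**Proof** The $q_e$ all vanish at $(u,v)$ exactly when the submatrix indexed by the supports of $u$ and $v$ is Eulerian. Regard $v$ as an integral (0,1)-vector, and let $n_i=(Av)_i$. The coefficient of $u_i$ in $c_A$ is $\binom{n_i}{2}$ modulo 2, and this is congruent to $n_i/2$ when $n_i$ is even. So, for an Eulerian submatrix, $c_A(u,v)$ is half the sum of its entries, modulo 2. □

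## Routing matrices

Let $D$ be a digraph with arc set $E$. We allow parallel arcs but not loops. Suppose that $E$ is partitioned into ordered *lists*, each consisting of arcs with a common tail. Define $E$ by $E$ (0,1)-matrices $U$ and $H$ as follows. We put $U_{ef}=1$ if $f=e$ or $f$ comes after $e$ in the same list. We put $H_{ef}=1$ if the tail of $f$ is the head of $e$. The *routing matrix* is
$$R=U-H.$$
Since $D$ has no loops, $U$ and $H$ have disjoint supports.

Given $X\subseteq E$, we call an arc *active* if it is the first member of $X$ in its list. Let $K$ be the $X$ by $X$ (0,1)-matrix with $K_{ef}=1$ when $f$ is active and its tail is the head of $e$. Let $B$ be the matrix, indexed by the vertices, whose $(x,y)$ entry is the number of active arcs from $x$ to $y$. The following calculation is of the kind used to prove the directed matrix-tree theorem; compare [13, Section 3.3].

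**Lemma 7** *For every $X\subseteq E$ we have $R[X]=(I-K)U[X]$ and $\det R[X]=\det(I-B)$.*

**Proof** If $f$ is active, then row $f$ of $U[X]$ is the incidence vector of the members of $X$ in the list of $f$. Adding these rows, over the active arcs leaving the head of $e$, gives row $e$ of $H[X]$. Thus $H[X]=KU[X]$.

Now write $K=PQ$, where $P$ records the head of each arc in $X$ and $Q$ records the tail of each active arc. Then $QP=B$. The result follows from $\det U[X]=1$ and $\det(I-PQ)=\det(I-QP)$. □

Let $s_1,s_2,t_1,t_2$ be distinct vertices of $D$. A *linkage* is a pair of vertex-disjoint directed paths, one from $s_1$ to $t_2$ and one from $s_2$ to $t_1$. Fortune, Hopcroft and Wyllie [8] proved that deciding whether a linkage exists is NP-complete. We may assume that no arc enters $s_1$ or $s_2$, and that no arc leaves $t_1$ or $t_2$.

For such a digraph, let the arcs leaving each vertex form a single list. Let $S$ be the $\{1,2\}$ by $E$ matrix whose row $i$ is the incidence vector of the arcs leaving $s_i$. Let $C$ be the $E$ by $\{1,2\}$ matrix whose column $j$ is the incidence vector of the arcs entering $t_j$. For a 2 by 2 matrix $\Lambda$, define
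$$M(\Lambda)=\begin{pmatrix}R&-C\\S&\Lambda\end{pmatrix}.$$

For any $X\subseteq E$, at most one active arc leaves each vertex. If the active arcs contain no directed cycle, put $T_{ij}=1$ when they contain a directed path from $s_i$ to $t_j$, and $T_{ij}=0$ otherwise. Each row of $T$ has at most one nonzero entry.

**Lemma 8** *Let $X\subseteq E$ and $J\subseteq\{1,2\}$. If the active arcs contain a directed cycle, then $\det M(\Lambda)[X\cup J]=0$. Otherwise*
$$\det M(\Lambda)[X\cup J]=\det(\Lambda+T)[J].\tag{2}$$
*Moreover, some $X$ of the second kind has $T_{12}=T_{21}=1$ if and only if $D$ has a linkage.*

**Proof** Multiply the columns indexed by $X$ on the right by $U[X]^{-1}$. This preserves the determinant. By Lemma 7, the result is the principal submatrix on $X\cup J$ of
$$\begin{pmatrix}I-K&-C'\\S'&\Lambda\end{pmatrix}.\tag{3}$$
Here $C'$ is the restriction of $C$ to the rows in $X$, and row $i$ of $S'$ indicates the active arc leaving $s_i$, if there is one.

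A directed cycle meets neither $t_1$ nor $t_2$. So the rows of (3) indexed by an active cycle sum to zero. If there is no active cycle, then $K$ is nilpotent, and
$$S'(I-K)^{-1}C'=\sum_{m\ge0}S'K^mC'=T.$$
Taking the Schur complement of $I-K$ gives (2).

Two active paths that meet continue together. Hence active paths that end at $t_1$ and at $t_2$ are disjoint, and $T_{12}=T_{21}=1$ yields a linkage. Conversely, given a linkage, take $X$ to be its set of arcs. □

**Lemma 9** *The matrix $M(0)$ is totally unimodular.*

**Proof** Let $W$ be the direct sum of $U$ and the 2 by 2 identity matrix. Every row of $W^{-1}$ has at most one entry 1, at most one entry $-1$, and no other nonzero entries. By (3) with $X=E$, the same holds for $M(0)W^{-1}$. Therefore $\begin{pmatrix}I\\M(0)\end{pmatrix}W^{-1}$ is totally unimodular. Since $\det W=1$, its maximal minors are those of $\begin{pmatrix}I\\M(0)\end{pmatrix}$. Up to sign, these include all minors of $M(0)$. □

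## Hessenberg matrices

Our second construction gives matrices whose principal unimodularity is easy to test, but whose signs are hard to choose. Let $W$ be an integral upper triangular matrix, indexed by $0,\dots,n$, with diagonal entries $\pm1$. Define the $n$ by $n$ matrix $\widehat W$ by
$$\widehat W_{ij}=W_{i-1,j}\qquad(1\le i,j\le n).$$

**Lemma 10** *The matrix $\widehat W$ is PU if and only if $W^{-1}$ is a (0,±1)-matrix.*

**Proof** We have $\widehat W_{ij}=0$ for $j<i-1$. So $\widehat W[X]$ is block triangular, with one diagonal block for each maximal interval of $X$. It therefore suffices to consider intervals.

The matrix $\widehat W[\{i,\dots,j\}]$ is obtained from $W[\{i-1,\dots,j\}]$ by deleting the last row and the first column. The inverse of $W[\{i-1,\dots,j\}]$ is the corresponding block of $W^{-1}$. By Cramer's rule, $\det\widehat W[\{i,\dots,j\}]=\pm(W^{-1})_{i-1,j}$. □

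**Lemma 11** *Let $P$ and $Q$ be (0,1)-matrices for which $PQ$ is defined, and let*
$$W=\begin{pmatrix}I&P&0\\0&I&Q\\0&0&I\end{pmatrix}.$$
*Then $\widehat W$ is signable if and only if $P$ and $Q$ have signings whose product is a (0,±1)-matrix.*

**Proof** The only nonzero entries of $W$ missing from $\widehat W$ are its first and last diagonal entries. So the signings of $\widehat W$ are exactly the matrices obtained from signings of $W$.

Consider a signing of $W$ with diagonal blocks $D_1,D_2,D_3$ and off-diagonal blocks $P',Q'$. Above the diagonal, its inverse has blocks $-D_1P'D_2$, $-D_2Q'D_3$ and $D_1(P'D_2)Q'D_3$. The first two are always (0,±1)-matrices, and $P'D_2$ is a signing of $P$. Now apply Lemma 10. □

## Proofs of Theorems 1 and 2

**Proof of Theorem 1.** A principal minor outside $\{0,\pm1\}$ certifies that a matrix is not PU, so the problem is in co-NP. Given an instance of the linkage problem, let
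$$M=M(\Lambda),\quad\text{where }\Lambda=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$
By Lemma 9, $M$ has the required form. By Lemma 8, its principal minors are of the forms $0$, $1$, $T_{11}$, $T_{22}$ and
$$T_{11}T_{22}-(1+T_{12})T_{21}.$$
If $T_{21}=0$, the last expression is 0 or 1. If $T_{21}=1$, then $T_{22}=0$ and it equals $-1-T_{12}$. Thus $M$ fails to be PU exactly when some $X$ has $T_{12}=T_{21}=1$, that is, exactly when $D$ has a linkage. □

**Proof of Theorem 2.** We first prove co-NP-hardness. Given an instance $D$ of the linkage problem, form $D'$ by adding two vertices $y,w$ and six arcs
$$a=(s_1,t_2),\quad f=(t_2,y),\quad b=(y,t_1),\quad c=(y,w),\quad h=(w,s_2),\quad g=(t_1,s_1).$$
Put $a$ in a list by itself. For each vertex, put all other arcs leaving it in one list. Let $R$ be the routing matrix of $D'$, and obtain $M$ from $R$ by changing the diagonal entry at $h$ to 0. The following two claims give co-NP-hardness.

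**Claim 1** *If $D$ has no linkage, then $M$ is PU.*

Fix a set $X$ of arcs. At most two active arcs leave $s_1$, and at most one leaves any other vertex. If an active cycle avoids $s_1$, then the rows of $I-B$ indexed by its vertices sum to zero, so $\det R[X]=0$ by Lemma 7.

Otherwise all active cycles pass through $s_1$, and each is determined by its arc leaving $s_1$. Expanding $\det(I-B)$ then gives
$$\det R[X]=1-(\text{number of active cycles})\in\{1,0,-1\}.\tag{4}$$
Hence $R$ is PU, and we need only consider sets $X$ that contain $h$. For these,
$$\det M[X]=\det R[X]-\det R[X\setminus\{h\}].$$

Suppose that this is $\pm2$. Then $\det R[X]\neq0$, so every active cycle passes through $s_1$. Since $h$ is alone in its list, removing it activates no other arc. By (4), two active cycles contain $h$, and one of them avoids $a$. This cycle passes through $s_1$ and contains $h$, so it contains $f,c,g$ and does not contain $b$. Deleting $f,c,h,g$ from it leaves a linkage in $D$. This proves Claim 1.

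**Claim 2** *If $D$ has a linkage, then the support of $M$ is not signable.*

Let $P$ and $Q$ be the arc sets of the two paths, with $P$ starting at $s_1$. Suppose that $M'=(m'_{ij})$ is a PU signing of the support of $M$. By negating rows, we may assume that its nonzero diagonal entries are 1. For a directed cycle $Z$ of $D'$, let $\gamma(Z)$ be the product of the numbers $-m'_{ee'}$, where $e'$ follows $e$ on $Z$.

If $X$ contains at most one arc from each list, then the nonzero off-diagonal entries of $M'[X]$ correspond exactly to pairs of consecutive arcs. Consider the cycles
$$Z_1=P\cup\{f,b,g\},\qquad Z_2=\{a,f,b,g\},$$
$$Z_3=P\cup Q\cup\{f,c,h,g\},\qquad Z_4=Q\cup\{a,f,c,h,g\}.$$
For $i=1,2$ we have $\det M'[Z_i]=1-\gamma(Z_i)$, so $\gamma(Z_1)=\gamma(Z_2)=1$. Each of the pairs $Z_1,Z_2$ and $Z_3,Z_4$ differs only by using $P$ or $a$ between $g$ and $f$. Hence
$$\gamma(Z_3)/\gamma(Z_4)=\gamma(Z_1)/\gamma(Z_2)=1.$$

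Now let $X=Z_3\cup Z_4$. Its only directed cycles are $Z_3$ and $Z_4$, and both contain $h$. Since $m'_{hh}=0$, we obtain
$$\det M'[X]=-\gamma(Z_3)-\gamma(Z_4)=\pm2.$$
This contradiction proves Claim 2.

Next we prove NP-hardness. It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be 2-coloured so that no edge is monochromatic (Lovász [12]). Given such a hypergraph, let $L$ consist of its vertices, together with a copy $\bar x$ of each vertex $x$. Let $\mathcal F$ consist of the edges, the pairs $\{x,\bar x\}$, and $L$ itself. The hypergraph is 2-colourable if and only if there is $\chi\in\{\pm1\}^L$ with
$$\Big|\sum_{i\in F}\chi_i\Big|\le1\qquad(F\in\mathcal F).\tag{5}$$

Let $Q$ now be the $L$ by $\mathcal F$ incidence matrix. Let $P$ be the matrix whose rows are the incidence vectors of $L$ and of all its two-element subsets. Define $W$ as in Lemma 11. We show that $\widehat W$ is signable if and only if (5) has a solution.

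Given a solution $\chi$, leave $Q$ unchanged. Sign row $L$ of $P$ by $\chi$, and give opposite signs to the two entries in each other row. The product is then a (0,±1)-matrix.

Conversely, let $P'$ and $Q'$ be signings whose product is a (0,±1)-matrix. By negating rows of $Q'$ and the corresponding columns of $P'$, we may assume that column $L$ of $Q'$ consists of ones. Then the two entries in each row $\{i,j\}$ of $P'$ have opposite signs. Multiplying this row by column $F$ shows that $Q'_{iF}=Q'_{jF}$ whenever $i,j\in F$. So each column of $Q'$ is constant on its support, and row $L$ of $P'$ satisfies (5).

Finally, suppose that a polynomial-time algorithm finds a PU signing whenever one exists. Run it on $\widehat W$, stopping it at its time bound, and check any output by Lemma 10. This decides 2-colourability in polynomial time. □

## Pfaffian pairs

The matrix $M(0)$ also settles two questions about the signs of minors. A *$P_0$-matrix* is a matrix with no negative principal minor. Recognizing such matrices is co-NP-complete for general rational data (Tseng [19]; see also Coxson [6]).

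Two matrices $A_1,A_2$ of the same size form a *Pfaffian pair* if the product of their maximal minors on a common column basis does not depend on the basis. This condition was introduced by Webb and studied by Matoya and Oki [13]. It allows the common bases to be counted by a determinant, and it includes both totally unimodular matrices and Pfaffian orientations of bipartite graphs. Both of these special cases can be recognized in polynomial time [17,18]. Pant and Singh [16] give a randomized test for Pfaffian orientations of general graphs.

**Theorem 12** *It is co-NP-complete to decide whether a totally unimodular square matrix is a $P_0$-matrix. It is also co-NP-complete to decide whether two totally unimodular matrices form a Pfaffian pair.*

**Proof** Both problems are clearly in co-NP. By Lemma 8, the principal minors of $M(0)$ are of the forms $0$, $1$, $T_{11}$, $T_{22}$ and $\det T$. One of them is negative exactly when $D$ has a linkage. With Lemma 9, this proves the first statement.

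For the second, take $A_1=(I\ \ M(0))$ and $A_2=(I\ \ I)$. A basis of $A_2$ takes the columns indexed by some set $X$ from the second block, and the remaining columns from the first. The product of the two corresponding minors is $\det M(0)[X]$, which is 1 when $X$ is empty. So the pair is Pfaffian if and only if $M(0)$ is a $P_0$-matrix. □

## Carries

We turn to Theorem 4. All linear algebra in this section is over GF(2).

Let $N$ be a binary matroid, represented by vectors $x_e$ $(e\in E)$. A *cycle* is a vector $v\in\mathrm{GF}(2)^E$ with $\sum v_ex_e=0$. A *cocycle* is a vector $u=(\varphi(x_e):e\in E)$, where $\varphi$ is a linear functional. We consider functions of a cocycle $u$ and a cycle $v$. The *degree* of such a function is the least degree of a polynomial representing it. Linear substitutions do not increase degree.

Put $q_e=u_ev_e$, and put $q_P=\sum_{e\in P}q_e$ for $P\subseteq E$. Note that $q_E=0$. We call a function $h(u,v)$ a *carry* if it is linear in $u$ and, for all cycles $v,w$,
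$$h(u,v+w)+h(u,v)+h(u,w)=\sum_{e\in E}u_ev_ew_e.\tag{6}$$
The sum of two carries is bilinear.

Examples come from the following identity. For a (0,±1)-vector $a$, let
$$\theta_a(v)=\sum_{j<k}a_ja_kv_jv_k+\sum_{j:\,a_j=-1}v_j.$$
This is $\binom{a^Tv}{2}$ modulo 2, when $a^Tv$ is computed over the integers. Expanding gives
$$\theta_a(v+w)+\theta_a(v)+\theta_a(w)=(a^Tv)(a^Tw)+\sum_ja_jv_jw_j.\tag{7}$$

In particular, let $N$ be represented by the columns of $(I\ \ A)$ modulo 2. The variables $u_i$ $(i\in X)$ are coordinates on the cocycles, and the variables $v_j$ $(j\in Y)$ are coordinates on the cycles. The remaining entries are $u_j=\sum_ia_{ij}u_i$ and $v_i=\sum_ja_{ij}v_j$. So the $q_e$ are those of the Introduction. Applying (7) to the rows of $A$ shows that $c_A$ is a carry.

We need a statement strong enough to pass through 3-sums. A partition $\mathcal P$ of $E$ is *admissible* if each part is a singleton or a triangle of $N$. The pair $(N,\mathcal P)$ is *good* if $N$ has a carry of the form
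$$\sum_{P\in\mathcal P}q_Pg_P,\qquad\text{with each }g_P\text{ of degree at most }8.\tag{8}$$

**Lemma 13** *If $N$ is graphic and $\mathcal P$ is admissible, then $(N,\mathcal P)$ is good.*

**Proof** Orient the graph so that each triangle in $\mathcal P$ is a directed cycle. Let $a_x$ be the row of the signed incidence matrix at the vertex $x$, and let $t(e)$ be the tail of $e$. A cocycle has the form $u_{xy}=p_x+p_y$. By taking $p$ to be zero at one vertex of each component, we make $p$ a linear function of $u$.

For a cycle $v$, each $a_x^Tv$ is even. So (7) shows that
$$h=\sum_xp_x\theta_{a_x}(v)$$
is a carry. Moreover, $h$ is congruent to $\frac12\sum_xp_xa_x^Tv$, computed over the integers.

Let $m$ be the number of edges with $q_e=1$, and let $k$ be the number of these with $p_{t(e)}=1$. Then $\sum_xp_xa_x^Tv=\pm(2k-m)$, and $m$ is even. Therefore $h\equiv k+\binom m2$, that is,
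$$h=\sum_eq_ep_{t(e)}+\sum_{e<f}q_eq_f.$$

The products $q_eq_f$ with $e,f$ in different parts $P,P'$ add up to $q_Pq_{P'}$. A singleton part $\{e\}$ contributes $q_ep_{t(e)}$. A triangle $P$ contributes
$$k_P=\sum_{e\in P}q_ep_{t(e)}+\sum_{e,f\in P,\ e<f}q_eq_f.$$
Suppose that $q_P=0$. Then either no edge of $P$ has $q_e=1$, or exactly two do. In the second case these are the two edges of a directed triangle that cross the cut $u$, so exactly one of them has $p_{t(e)}=1$. In both cases $k_P=0$. Hence $k_P=q_Pk_P$. Since $k_P$ has degree at most 4, $h$ has the form (8). □

**Lemma 14** *Let $\mathcal P$ be admissible, and let $(E_1,E_2)$ be a partition of $E$ that splits no part of $\mathcal P$. Suppose that the vectors of $E_i$ lie in a subspace $V_i$, where $\dim(V_1\cap V_2)\le2$. Let $P_0$ be a set of new elements representing the nonzero vectors of $V_1\cap V_2$. Let $N_i$ be the matroid on $E_i\cup P_0$, and let $\mathcal P_i$ consist of the parts in $E_i$, together with $P_0$ if it is nonempty. If $(N_1,\mathcal P_1)$ and $(N_2,\mathcal P_2)$ are good, then so is $(N,\mathcal P)$.*

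**Proof** For each cocycle $u$ of $N$, choose a functional on $V_1+V_2$ that induces $u$ and depends linearly on $u$. It induces cocycles $u^1,u^2$ of $N_1,N_2$ that agree on $P_0$.

For a cycle $v$ of $N$, the vector
$$\sum_{e\in E_1}v_ex_e=\sum_{e\in E_2}v_ex_e$$
lies in $V_1\cap V_2$. Express it in a fixed basis chosen from $P_0$. This extends the two restrictions of $v$ to cycles $v^1,v^2$ of $N_1,N_2$. They agree on $P_0$ and depend linearly on $v$.

Let $h_i$ be a carry of $N_i$ of the form (8), and define
$$h(u,v)=h_1(u^1,v^1)+h_2(u^2,v^2).$$
The two contributions of $P_0$ to (6) cancel, so $h$ is a carry. Since $u^1$ and $v^1$ are orthogonal, $q_{P_0}$ is the sum of the $q_P$ over the parts $P\subseteq E_1$. Substituting this for $q_{P_0}$ puts $h$ in the form (8). □

We use Seymour's theorem [18] in the following form: *a regular matroid is graphic, cographic, isomorphic to $R_{10}$, or a 1-, 2- or 3-sum of two regular matroids.* Here $R_{10}$ is a simple, cosimple regular matroid with ten elements and no triangles.

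In a $k$-sum, the summands are represented in subspaces that meet in dimension $k-1$. They share the nonzero vectors of the intersection, and these shared elements are deleted. In each summand the other elements span the shared ones, and there are at least 1, 2 or 4 of them, for $k=1,2,3$ respectively. So, if the sum is simple, each summand has rank at least $k$. Each summand then has smaller rank than the sum.

**Proposition 15** *If $N$ is regular and $\mathcal P$ is admissible, then $(N,\mathcal P)$ is good.*

**Proof** Take a counterexample of least rank and, subject to that, with fewest elements. Binary matroids of rank at most two are graphic. Hence Lemmas 13 and 14 exclude each of the following:

- a loop;
- two parallel elements that are both singleton parts;
- two triangles of $\mathcal P$ with the same span.

Indeed, in each case we take $E_2$ to be the elements in question, $V_2$ to be their span, and $V_1$ to be the whole space. Then $N_1$ is isomorphic to a proper restriction of $N$, and $N_2$ is graphic.

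Let $N'$ be the simplification of $N$. By Lemma 13, $N'$ is not graphic.

**Claim** *There are no proper subspaces $V_1,V_2$ of the span of $N$ that together contain all the $x_e$, meet in dimension at most two, and have the following property: for each $i$, the vectors of $N'$ in $V_i$, together with the nonzero vectors of $V_1\cap V_2$, form a regular matroid.*

Suppose that such subspaces exist. Any triangle has two elements in the same $V_i$, and so lies in that subspace. We can therefore assign each part of $\mathcal P$ to a subspace containing it. The matroids $N_1,N_2$ of Lemma 14 are then regular and of smaller rank than $N$. So $(N,\mathcal P)$ is good, a contradiction. This proves the claim.

By the claim and Seymour's theorem, $N'$ is isomorphic to $R_{10}$ or is cographic.

Suppose first that $N'$ is $R_{10}$. Then all parts are singletons, and so $N=N'$. Represent $N$ by $(I\ \ A)$, with $A$ totally unimodular. By Proposition 6, the carry $c_A$ vanishes wherever all the $q_e$ do. Hence
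$$c_A=\sum_eq_e\,c_A\prod_{f<e}(1+q_f).$$
The pairs $(u,v)$ form a space of dimension 10, and $q_e=1$ on an affine subspace of dimension 8. Every function on that subspace is given by a polynomial of degree at most 8. So $c_A$ has the form (8), a contradiction.

Thus $N'$ is the bond matroid of a connected graph $G$. Since $N'$ is simple, $G$ is 3-edge-connected, and the triangles of $N'$ are the 3-edge cuts of $G$.

Suppose that some 3-edge cut has shores $S_1,S_2$, each with at least two vertices. Let $m_i$ be the number of edges inside $S_i$. Every degree is at least three, so $2m_i+3\ge3|S_i|$, and hence $m_i\ge|S_i|$. Let $V_i$ be spanned by the cut and the edges inside $S_i$. Both shores are connected, so
$$\dim V_i=m_i+3-|S_i|\ge3,$$
while $N'$ has rank $\dim V_1+\dim V_2-2$. Thus $V_1$ and $V_2$ are proper subspaces, and they meet in the span of the cut. The two matroids described in the claim are restrictions of $N'$, so we have a contradiction.

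Hence each triangle $P\in\mathcal P$ corresponds to the cut at a single vertex $x(P)$ of $G$. Distinct triangles of $\mathcal P$ have distinct spans, and so correspond to distinct vertices. Now $N$ is the bond matroid of a subdivision of $G$, in which the elements along each subdivided edge may be placed in any order. Place the elements of each triangle $P\in\mathcal P$ next to $x(P)$, and orient them away from $x(P)$. Orient the other edges arbitrarily.

The cocycles $u$ of $N$ are the even subgraphs of this graph. The cycles of $N$ have the form $v_{xy}=p_x+p_y$, with $p$ chosen to depend linearly on $v$. Define
$$h(u,v)=\sum_eq_ep_{t(e)}.$$
If $w$ corresponds to $p'$, then the left side of (6) is
$$\sum_{e=xy}u_e(p_xp'_y+p_yp'_x)=\sum_eu_ev_ew_e+\sum_{e=xy}u_e(p_xp'_x+p_yp'_y).$$
The last sum is zero because $u$ is even. So $h$ is a carry. The edges in each part of $\mathcal P$ have a common tail, so $h$ has the form (8). This final contradiction completes the proof. □

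## Proof of Theorem 4

By Proposition 6, we need only show that (a) implies (b). Let $A$ be totally unimodular, so that the matroid of $(I\ \ A)$ is regular. Applying Proposition 15 to the partition into singletons, we obtain a carry $h=\sum_eq_eg_e$ with each $g_e$ of degree at most 8. Since $c_A$ is also a carry,
$$c_A+h=\sum_{i\in X,\,j\in Y}b_{ij}u_iv_j$$
for some $b_{ij}\in\mathrm{GF}(2)$.

Both $c_A$ and $h$ vanish wherever all the $q_e$ do. Hence the $b_{ij}$ sum to zero over every Eulerian submatrix of $A$. A zero entry is such a submatrix, so $b_{ij}=0$ whenever $a_{ij}=0$.

Let $G$ be the bipartite graph on $X\cup Y$ whose edges are the pairs $ij$ with $a_{ij}\ne0$. Every chordless cycle of $G$ gives an Eulerian submatrix, and the chordless cycles span the cycle space of $G$. So $b$ is the incidence vector of a cut of $G$. That is, there is $d\in\mathrm{GF}(2)^{X\cup Y}$ with $b_{ij}=a_{ij}(d_i+d_j)$ for all $i,j$. Then $c_A+h=\sum_ed_eq_e$, and
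$$c_A=\sum_eq_e(g_e+d_e),$$
as required. □

## Remarks

The reductions for Theorems 1 and 2 use matrices whose supports are not symmetric. They therefore do not decide the recognition problems for symmetric and skew-symmetric PU-matrices raised in [7]. They do show that, unless P = NP, a polynomial-time algorithm for either class cannot extend to all matrices.

Theorem 2 does not locate the signing problem exactly. The problem belongs to $\Sigma_2^p$, and we do not know whether it is complete for that class.

The exponents in Theorem 4 are too large for practical use. The bound 8 arises only from the treatment of $R_{10}$, and degree 4 suffices everywhere else in the proof.

It would be interesting to know whether principal unimodularity of skew-symmetric matrices is also described by a linear system of bounded degree. By Theorem 1, unless P = NP, no linear system constructible in polynomial time describes all PU-matrices.
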